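# Substitution and Multiple Rooting of Facets in the Extended Node Packing Polytope

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the convex hull $P(H)$ of the node and edge incidence vectors of the cliques of a graph $H$. The rooting theorem of Park, Lee, Park and Lee turns a nontrivial node packing facet on the neighborhood of one node into a facet of $P(H)$. We show that rooting is a two-node case of a general substitution. Node packing inequalities on disjoint node sets, any two of which are completely joined or not joined at all, replace the variables of a valid inequality for a polytope $P(T)$. We give necessary and sufficient conditions for the result to define a facet of $P(H)$. The graph $T$, the graphs inside the sets, and the rest of $H$ are arbitrary. We also root node packing facets at several nodes of an arbitrary graph at once. When the roots induce no triangle, we determine all positive multipliers that give a facet. This yields facets with exponentially large coefficients in graphs of maximum degree ten.

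**Key Words:** Clustering, Node Packing, Boolean Quadric Polytope, Facets, Lifting

## 1. Introduction

Planning a telecommunication network often begins with grouping its nodes into clusters. Distance, geography or policy may forbid two nodes to share a cluster. The admissible pairs form the *compatibility graph* $H$, and every cluster is a clique of $H$. When clusters are produced by column generation, the value of a cluster depends on its nodes through dual prices and on its edges through traffic. Cutting-planes are therefore needed in the space of node and edge variables.

In this paper we study the convex hull $P(H)$ of the cliques in that space, called the *extended node packing polytope*. Park et al. (2000, Proposition 2) obtained facets of $P(H)$ by *rooting*. One takes a nontrivial facet of the node packing polytope on the neighbors of a node $r$ and multiplies it by $x_r$. We ask how several node packing facets can be combined into one facet of $P(H)$.

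For a complete graph, $P(H)$ is the boolean quadric polytope, see Padberg (1989) and Deza and Laurent (1997). Its versions with a knapsack or cardinality constraint have been studied by Johnson et al. (1993), Macambira and de Souza (2000) and Sørensen (2004). For a general graph, $P(H)$ is the squared stable set polytope of the complement, see Gaar (2020). Park et al. (2000) also report that modified cut and clique inequalities define facets of it under certain conditions. Multiplication of valid inequalities underlies the relaxations of Sherali and Adams (1990) and Lovász and Schrijver (1991).

Substitution of one inequality into another is due to Chvátal (1975), who treated the node packing polytope, where there are no edge variables. With product variables, the closest results that we know concern the duplication of a variable into mutually exclusive copies. Koster et al. (1998) proved such lifting theorems for partial constraint satisfaction. Pironio (2005) did so for Bell polytopes, where he also proved an analogue of rooting, and Choudhary et al. (2024) treated noncontextuality polytopes. Bärmann et al. (2020) studied copying and product facets under multiple-choice constraints. In our setting, duplication amounts to replacing a node by a set without edges, so that the substituted expression is still 0 or 1. For a general node packing facet, the expression takes fractional values and the set has edge variables of its own.

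Our main result, Proposition 2, covers this general case. It decides exactly when substitution gives a facet of $P(H)$, provided that any two of the substituted sets are completely joined or not joined at all. The rooting theorem and its converse follow by substituting into the inequality $y_{uv}\le x_u$. One of our conditions concerns the edges inside the sets. Proposition 3 shows how to strengthen the inequality to a facet when only this condition fails and $H$ arises by replacing one node. Proposition 4 extends rooting to several roots in an arbitrary graph, with an exact criterion when the roots induce no triangle.

Section 2 fixes the notation, and section 3 presents the polyhedral results. Section 4 deals with separation, and section 5 contains concluding remarks.

## 2. Formulation

Let $H=(V,F)$ be a graph with $V\neq\emptyset$, and let $N_i$ be the set of neighbors of node $i$. For $X\subseteq V$, let $H[X]=(X,F(X))$ be the subgraph induced by $X$. The empty set and single nodes count as cliques. A clique $K$ is represented by the incidence vector $x$ of $K$ and the incidence vector $y$ of $F(K)$. The polytope $P(H)$ is the convex hull of these points $(x,y)$.

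A *quadratic* on $H$ is an affine function

$$Q=Q_0+\sum_{i\in V}Q_ix_i+\sum_{ij\in F}Q_{ij}y_{ij}. \tag{2.1}$$

Its value at a clique $K$ is written $Q(K)$. The values on the cliques with at most two nodes determine the coefficients, so $P(H)$ is full dimensional. A product of two affine functions of $x$ is read as a quadratic by putting $x_i^2=x_i$, $x_ix_j=y_{ij}$ for $ij\in F$, and $x_ix_j=0$ for the other pairs.

We call $Q$ *valid* if it is nonnegative on all cliques. A clique $K$ is *tight* if $Q(K)=0$. We use the standard **facet test**: a nonzero valid $Q$ defines a facet if and only if every quadratic that vanishes on its tight cliques is a multiple of $Q$. Equivalently, $Q$ spans an extreme ray of the cone of valid quadratics.

Let $NP(X)\subseteq\mathbb R^X$ be the convex hull of the incidence vectors of the cliques in $X$. This is the node packing polytope of the complement of $H[X]$. A valid inequality $\pi^Tx\le1$ defines a facet of $NP(X)$ if and only if the cliques attaining equality span $\mathbb R^X$. Here and below, cliques are identified with their incidence vectors.

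The **rooting theorem** of Park et al. (2000) states that if $\pi^Tx\le 1$ defines a facet of $NP(N_r)$, then

$$\sum_{i\in N_r}\pi_iy_{ri}\le x_r \tag{2.2}$$

defines a facet of $P(H)$.

## 3. Analysis of the Extended Node Packing Polytope

### 3.1. Substitution of Node Packing Inequalities

A substitution is specified by the following data.

- A graph $T=(I,E)$, called the *template*, and a valid quadratic $q$ on $T$ with coefficients $q_0,q_v,q_{uv}$. The node variables of $T$ are written $z_v$. Every node of $T$ occurs in a nonzero term of $q$.
- Disjoint nonempty *blocks* $M_v\subseteq V$, for $v\in I$. For $u\neq v$, all edges between $M_u$ and $M_v$ are present if $uv\in E$, and none is present otherwise.
- For each $v$, a function $f_v=\sum_{i\in M_v}\pi_ix_i$ with positive coefficients, whose maximum over $NP(M_v)$ is 1.

Let $M=\bigcup_vM_v$ and $W=V\setminus M$. Nothing is assumed about the edges inside a block or the edges meeting $W$. Nodes that would receive only zero coefficients are simply left in $W$. Replacing each $z_v$ by $f_v$ gives the *substitution inequality*

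$$Q:=q_0+\sum_{v\in I}q_v\sum_{i\in M_v}\pi_ix_i+\sum_{uv\in E}q_{uv}\sum_{i\in M_u}\sum_{j\in M_v}\pi_i\pi_jy_{ij}\ \ge\ 0. \tag{3.1}$$

For a clique $K$ of $H$, define

$$J_1(K)=\{v\mid f_v(K)=1\},\qquad J_+(K)=\{v\mid K\cap M_v\ne\emptyset\}.$$

Both are cliques of $T$. Tightness refers to $q$ for cliques of $T$, and to $Q$ for cliques of $H$.

**Proposition 1.** *Inequality (3.1) is valid for $P(H)$. A clique $K$ is tight if and only if every $J$ with $J_1(K)\subseteq J\subseteq J_+(K)$ is tight.*

**Proof.** Form a random set $J$ by including each $v$ independently with probability $f_v(K)$. The sets of positive probability are exactly those between $J_1(K)$ and $J_+(K)$, and all are cliques. By independence, $Q(K)$ is the expected value of the nonnegative quantity $q(J)$. ∎

### 3.2. Characterization of the Facets

A clique $B\subseteq M_v$ is *full* if $f_v(B)=1$. A set $X\subseteq M_v$ is *spanned* if the full cliques contained in it span $\mathbb R^X$; the empty set is spanned. For $X\subseteq V$, let

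$$A(X)=\{v\in I\mid X\text{ contains a full clique of }M_v\}.$$

A node $v\in I$ is *free over* a set $A\subseteq I$ if there is a set $J\subseteq A\setminus\{v\}$ such that $J$ and $J\cup\{v\}$ are both tight cliques of $T$. It is *free* if it is free over $I$. A family of subsets of $A$ *affinely spans* $\mathbb R^A$ if no nonzero affine function vanishes on it. For $A=\emptyset$, this means that the family is nonempty.

**Proposition 2.** *For the data of section 3.1, inequality (3.1) defines a facet of $P(H)$ if and only if the following conditions hold.*

*(a) The inequality $q\ge0$ defines a facet of $P(T)$, and each $f_v\le1$ defines a facet of $NP(M_v)$.*

*(b) If $|M_v|\ge2$, then $q$ is positive on some clique that does not contain $v$.*

*(c) If $M_v$ contains an edge, then $v$ is free.*

*(d) For each $w\in W$, the tight cliques of $T$ contained in $A(N_w)$ affinely span $\mathbb R^{A(N_w)}$. Moreover, $N_w\cap M_v$ is spanned for every $v$ that is not free over $A(N_w)$.*

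*(e) For each edge $ww'\in F(W)$, the set $A(N_w\cap N_{w'})$ contains a tight clique of $T$.*

**Proof.** The proof is given in the Appendix.

If the blocks cover $V$, only (a)–(c) remain. Condition (b) is the counterpart of the hypothesis under which Pironio (2005) duplicates an outcome. We now work out the criterion for two templates.

**Rooting as a special case**

Let $\pi\ge0$ have maximum value 1 over $NP(N_r)$. Let $T$ be an edge $uv$, and take $q=z_u(1-z_v)$, $M_u=\{r\}$, and $M_v$ equal to the support of $\pi$. Then (3.1) is (2.2).

The tight cliques of $T$ are $\emptyset$, $\{v\}$ and $\{u,v\}$. Thus $q$ defines a facet, $v$ is free over every set, and (b), (c) and (e) hold. Condition (d) fails exactly when $A(N_w)=\{u\}$ for some $w\in W$.

Hence (2.2) defines a facet if and only if $M_v$ is spanned and each node of $N_r\setminus M_v$ is adjacent to all nodes of some full clique of $M_v$. These two properties say precisely that the cliques with $\pi^Tx=1$ span $\mathbb R^{N_r}$. We thus recover the rooting theorem together with its converse.

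**Cutting-planes from the boolean quadric polytope**

Let $T$ be complete on $k\ge2$ nodes, and let $\alpha$ be an integer with $1\le\alpha\le\max\{1,k-2\}$. Take

$$q(J)=\tfrac12(|J|-\alpha)(|J|-\alpha-1).$$

For $k\ge3$ this is a clique inequality, which defines a facet of $P(T)$ by Padberg (1989). For $k=2$ it defines a facet of the tetrahedron $P(T)$. Substitution gives

$$\alpha\sum_{v}f_v-\sum_{u<v}f_uf_v\ \le\ \frac{\alpha(\alpha+1)}2. \tag{3.2}$$

**Corollary 1.** *For $k$ pairwise completely joined blocks and $\alpha$ as above, (3.2) defines a facet of $P(H)$ if and only if each $f_v\le1$ defines a facet of $NP(M_v)$ and*

$$|A(N_w)|\ge\alpha+1\ \text{ for all }w\in W,\qquad |A(N_w\cap N_{w'})|\ge\alpha\ \text{ for all }ww'\in F(W).$$

**Proof.** The tight cliques of $T$ are the sets of size $\alpha$ or $\alpha+1$, which gives the stated form of (e). Condition (b) holds since $q(\emptyset)>0$. If $|A|\ge\alpha+1$, every node is free over $A$. This gives (c), and it also implies that the tight cliques in $A$ affinely span $\mathbb R^A$. If $|A|\le\alpha$, then either $A$ contains no tight clique, or $A$ is nonempty and contains only one. So (d) has the stated form. ∎

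For $k=2$, (3.2) reads $(1-f_u)(1-f_v)\ge0$. Such products are familiar for tensor products of polytopes, a setting described in Bogart et al. (2013). Corollary 1 also accounts for the edge variables inside the blocks and for all the remaining nodes of $H$.

### 3.3. Strengthening the Inequality at a Node That Is Not Free

Suppose that $W=\emptyset$ and that all blocks except $M_v$ are single nodes. For $0\le\theta\le1$, define

$$\psi(\theta)=\min\{(1-\theta)q(J)+\theta q(J\cup\{v\})\mid v\notin J,\ J\cup\{v\}\text{ is a clique of }T\}.$$

Put $h^*(\emptyset)=0$, and $h^*(C)=\psi(f_v(C))$ for each nonempty clique $C\subseteq M_v$. Let $L$ be the polyhedron of quadratics $h$ on $H[M_v]$ that vanish on $\emptyset$ and on the full cliques and satisfy $h\le h^*$ on all cliques.

**Proposition 3.** *In this situation, suppose that (a) and (b) hold and (c) fails. Consider the facets of $P(H)$ that contain the face $Q=0$ but not the face $\sum_{i\in M_v}x_i=0$. They are exactly those defined by*

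$$Q-h\ge0,\qquad h\text{ a vertex of }L, \tag{3.3}$$

*and at least one exists. If $h^*$ is a quadratic, it is the only vertex of $L$.*

**Proof.** The proof is given in the Appendix.

Describing lifted facets by the vertices of a polyhedron is a classical idea, see Zemel (1978). Here the polyhedron involves only the block and the one-variable function $\psi$. If the block has no triangle, every function on its cliques is a quadratic, so the facet is explicit.

As an example, let $T$ be complete on five nodes, and put $t=z_2+z_3-z_4-z_5$ and $q=(2z_1+t)(2z_1+t-1)$. This corresponds to the hypermetric facet with coefficient vector $(2,1,1,-1,-1,-1)$, see Deza and Laurent (1997). Node 1 is not free. Replace it by a 5-cycle $M_1$ with $f_1=\frac12\sum_{i\in M_1}x_i$. Although both ingredients are facets, (3.1) is not. Here $\psi(1/2)=1$ and $h^*=4f_1(1-f_1)$, and (3.3) gives the facet $(2f_1+t)(2f_1+t-1)\ge0$.

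### 3.4. Rooting at Several Nodes

We now drop the blocks and allow the node packing inequalities to overlap and conflict arbitrarily. Let $R\subseteq V$ be a nonempty set of *roots*, and put $N'_r=N_r\setminus R$. For each $r\in R$, let

$$s_r:=1-\sum_{i\in N'_r}\pi^r_ix_i\ \ge\ 0$$

define a facet of $NP(N'_r)$. For positive multipliers $\lambda_r$ and real numbers $\gamma_e$, consider

$$\sum_{r\in R}\lambda_r\sum_{i\in N'_r}\pi^r_iy_{ri}+\sum_{e\in F(R)}\gamma_ey_e\ \le\ \sum_{r\in R}\lambda_rx_r. \tag{3.4}$$

For $e=ab\in F(R)$, let $\mathcal K_e$ be the set of cliques in $N'_a\cap N'_b$, and define

$$\Gamma_e(\lambda)=\min\{\lambda_as_a(K)+\lambda_bs_b(K)\mid K\in\mathcal K_e\}. \tag{3.5}$$

The edge $e$ is *critical* for $\lambda$ if two minimizers in (3.5) have different pairs $(s_a(K),s_b(K))$. It is *contested* if no clique minimizes both $s_a$ and $s_b$ over $\mathcal K_e$. A set of edges *connects* $R$ if it forms a connected graph on the node set $R$.

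**Proposition 4.** *(i) Suppose that $H[R]$ has no triangle. Then (3.4) defines a facet of $P(H)$ if and only if $\gamma_e=\Gamma_e(\lambda)$ for all $e\in F(R)$ and the critical edges connect $R$. Such $\lambda>0$ and $\gamma$ exist if and only if the contested edges connect $R$.*

*(ii) For arbitrary $H[R]$, if the contested edges connect $R$, then (3.4) defines a facet for some $\lambda>0$ and $\gamma$.*

**Proof.** (i) Write (3.4) as $Q=\sum_r\lambda_rx_rs_r-\sum_e\gamma_ey_e\ge0$. A clique has at most two roots. For $K$ disjoint from $R$, the values of $Q$ on cliques of the forms $K$, $K\cup\{a\}$ and $K\cup\{a,b\}$ are

$$0,\qquad \lambda_as_a(K),\qquad \lambda_as_a(K)+\lambda_bs_b(K)-\gamma_{ab}.$$

So $Q$ is valid exactly when $\gamma\le\Gamma(\lambda)$. If $\gamma_e<\Gamma_e(\lambda)$, then $y_e$ vanishes on all tight cliques and $Q$ defines no facet. Assume therefore that $\gamma=\Gamma(\lambda)$.

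A quadratic $Q'$ vanishes on the cliques without a root exactly when

$$Q'=\sum_{r\in R}x_r\ell_r-\sum_{e\in F(R)}\gamma'_ey_e,$$

with $\ell_r$ affine on $\mathbb R^{N'_r}$. Since $s_r$ defines a facet, $Q'$ also vanishes on the tight cliques with one root exactly when $\ell_r=\lambda'_rs_r$ for some numbers $\lambda'_r$. The tight cliques with two roots then require

$$\lambda'_as_a(K)+\lambda'_bs_b(K)=\gamma'_{ab}\quad\text{for every minimizer }K\text{ in (3.5)}.$$

If $ab$ is not critical, this only determines $\gamma'_{ab}$. If it is critical, two optimal pairs differ by a nonzero vector of $\mathbb R^2$ orthogonal to $(\lambda_a,\lambda_b)$. A suitable $\gamma'_{ab}$ then exists exactly when $\lambda'_a/\lambda_a=\lambda'_b/\lambda_b$, and it is unique. Hence the dimension of the space of these $Q'$ is the number of components that the critical edges form on $R$. The facet test gives the first assertion.

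An edge that is not contested has a unique optimal pair for every $\lambda>0$, so it is never critical. Conversely, suppose that $ab$ is not critical for any $(\lambda_a,\lambda_b)=(t,1-t)$ with $0<t<1$. There are finitely many pairs, so the unique optimal pair is locally constant in $t$, and hence constant. Letting $t$ tend to 0 and to 1 shows that it minimizes both coordinates. Thus every contested edge is critical for some positive ratio $\lambda_a/\lambda_b$. These ratios can be prescribed independently on the edges of a spanning tree, which proves the second assertion.

(ii) Choose a spanning tree of contested edges and delete the other edges of $F(R)$. This changes neither the sets $N'_r$ nor the cliques in them, so (i) gives a facet $Q\ge0$ for the smaller graph.

Now restore the deleted edges one at a time by sequential lifting (Padberg 1973). On restoring $e$, let $\gamma_e$ be the minimum of $Q$ over the cliques containing $e$, and replace $Q$ by $Q-\gamma_ey_e$. The new quadratic is valid. It keeps the old tight cliques and gains one with $y_e=1$, so it again defines a facet. ∎

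For $|R|=1$, Proposition 4 is the rooting theorem. For a first example with several roots, let $S_r$ be a maximal stable set of $H[N'_r]$, so that $\sum_{i\in S_r}x_i\le1$ defines a facet of $NP(N'_r)$ (Padberg 1973). An edge $ab$ is contested exactly when $S_a$ and $S_b$ both meet $N'_a\cap N'_b$, but no clique in that set meets both. If $H[R]$ is connected and triangle-free and all its edges are contested, then $\lambda=1$ gives the facet

$$\sum_{r\in R}\sum_{i\in S_r}y_{ri}+\sum_{e\in F(R)}y_e\le\sum_{r\in R}x_r. \tag{3.6}$$

This strengthens a sum of packing-star inequalities of Park et al. (2000) by all the edge variables between the roots. Other choices of $s_r$ force unequal multipliers.

**Corollary 2.** *For every $n\ge2$, there is a graph $H$ with $6n$ nodes and maximum degree at most ten such that a facet of $P(H)$ has node coefficients $1,2,4,\dots,2^{n-1}$ on $n$ of the nodes.*

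**Proof.** Take a path of roots $r_1,\dots,r_n$ and disjoint 5-cycles $C_k=(v_{k,1},\dots,v_{k,5})$. Join $r_k$ to all nodes of $C_k$. For each $k<n$, add the following edges.

- Join $v_{k,1}$ to $r_{k+1}$, $v_{k+1,4}$ and $v_{k+1,5}$.
- Join both $v_{k+1,2}$ and $v_{k+1,3}$ to $r_k$, $v_{k,4}$ and $v_{k,5}$.

The roots have degree at most ten and the other nodes at most six. Let $s_{r_k}=1-\frac12\sum_{i\in C_k}x_i$. This defines a facet of $NP(N'_{r_k})$, because the five edges of $C_k$ span $\mathbb R^{C_k}$ and each node of $N'_{r_k}\setminus C_k$ forms a triangle with $v_{k,4}$ and $v_{k,5}$.

The common neighbors of $r_k$ and $r_{k+1}$ are $v_{k,1}$, $v_{k+1,2}$ and $v_{k+1,3}$, and only the last two are adjacent. The pairs in (3.5) are therefore $(1,1)$, $(\frac12,1)$, $(1,\frac12)$ and $(1,0)$. With $\lambda_{r_k}=2^{n-k}$, the second and fourth are both optimal. Every edge of the path is critical, and Proposition 4(i) applies. ∎

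In these graphs, a rooted inequality (2.2) involves at most eleven nodes, whereas the new facet involves all $6n$.

## 4. Overview of the Separation Procedure

The validity proof in Proposition 1 uses only $0\le f_v\le1$ on the cliques, so zero coefficients and maxima below 1 may be allowed during separation. Fix the template, $q$, the blocks, and all functions but $f_v$. At a given point $(\bar x,\bar y)$, the left side of (3.1) has the form

$$\beta-\sum_{i\in M_v}\pi_id_i,$$

where $\beta$ and $d$ do not depend on $f_v$.

If $\beta<0$, then $f_v=0$ gives a violated inequality. If $\beta=0$, one exists exactly when some $d_i$ is positive, and then $f_v=x_i$ gives one. If $\beta>0$, let $d^+$ be the positive part of $d$. Since $NP(M_v)$ is down-monotone, a violated inequality exists exactly when $d^+/\beta\notin NP(M_v)$. It is obtained from a separating inequality $\pi^Tx\le1$ with $\pi\ge0$ by setting $\pi_i=0$ wherever $d_i<0$.

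One call to a separation routine for $NP(M_v)$ therefore handles all choices of $f_v$. This takes polynomial time when $H[M_v]$ is perfect, see Grötschel et al. (1988).

## 5. Concluding Remarks

We have extended the rooting theorem to an exact facet criterion for substitution into an arbitrary template, and to an exact criterion for rooting facets at any triangle-free set of nodes.

Like the rooting theorem, our facet statements concern $P(H)$. The inequalities remain valid when cardinality and connectivity constraints are added, but they need not remain facets. We have not tested them computationally. We leave open the facet criterion for partially joined blocks and an explicit criterion for root sets that contain triangles.

## Appendix: Proofs of Propositions 2 and 3

Let $B=(B_v)$ be a choice of one full clique in each block. For a clique $J$ of $T$, put $B(J)=\bigcup_{v\in J}B_v$. This is a clique of $H$, and $Q(B(J))=q(J)$.

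**Proof of Proposition 2.** Steps 1–3 show that $Q$ defines a facet of $P(H[M])$ if and only if (a)–(c) hold. Steps 4 and 5 deal with $W$.

*Step 1.* Assume (a) and (b). Let $Q'$ be a quadratic on $H[M]$ that vanishes on $B(J)$ for every $B$ and every tight $J$. We claim that

$$Q'=cQ+\sum_{v\in I}h_v, \tag{A.1}$$

where $c$ is a number and $h_v$ is a quadratic on $H[M_v]$ vanishing on $\emptyset$ and on the full cliques.

For fixed $B$, the function $J\mapsto Q'(B(J))$ is a quadratic on $T$ that vanishes on the tight cliques. By (a), it equals $c(B)q$ for some number $c(B)$. Suppose that $B$ and $B'$ differ only at $v$. Then $|M_v|\ge2$, and $B(J)=B'(J)$ whenever $v\notin J$. By (b), $c(B)=c(B')$. Changing one block at a time shows that $c(B)$ is a constant $c$.

Thus $Q''=Q'-cQ$ vanishes on $B(J)$ for all $B$ and all cliques $J$. In particular, its constant term is zero. For $uv\in E$,

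$$\sum_{i\in B_u}\sum_{j\in B_v}Q''_{ij}=Q''(B_u\cup B_v)-Q''(B_u)-Q''(B_v)=0.$$

By (a), the full cliques span $\mathbb R^{M_u}$ and $\mathbb R^{M_v}$. Hence $Q''_{ij}=0$ for all $i\in M_u$ and $j\in M_v$. So $Q''$ is a sum of quadratics $h_v$ on the blocks without constant terms, and $h_v(B_v)=Q''(B_v)=0$. This proves (A.1).

*Step 2.* Assume (a)–(c), and let $Q'$ vanish on all tight cliques of $H[M]$. Write it as in (A.1). If $M_v$ has no edge, then all its single nodes are full by (a), so $h_v=0$. Otherwise, by (c), there are tight cliques $J$ and $J\cup\{v\}$ with $v\notin J$. By Proposition 1, $B(J)\cup C$ is tight for every clique $C\subseteq M_v$. Evaluating (A.1) there gives $h_v(C)=0$. Hence $Q'=cQ$, and $Q$ defines a facet of $P(H[M])$.

*Step 3.* Conversely, assume that $Q$ defines a facet of $P(H[M])$. Substitution is a linear injective map from quadratics on $T$ to quadratics on $H[M]$, and it preserves validity by the proof of Proposition 1. If $q$ were a sum of two nonproportional valid quadratics, the same would hold for $Q$. So $q$ defines a facet.

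Fix $v$, and put

$$D_v=q_v+\sum_{u:\,uv\in E}q_{uv}f_u.$$

This affine function is nonzero because $v$ occurs in $q$. The terms of $Q$ that involve $M_v$ are exactly those of $f_vD_v$. The facet test therefore gives the following fact.

> (∗) If $\sigma$ is linear on $\mathbb R^{M_v}$ and $\sigma D_v$ vanishes on all tight cliques, then $\sigma$ is a multiple of $f_v$.

Let $\sigma$ be a linear function vanishing on the full cliques of $M_v$, and let $K$ be tight. If $K\cap M_v$ is empty or full, then $\sigma(K)=0$. Otherwise $K\setminus M_v$ is also tight by Proposition 1. Then

$$f_v(K)D_v(K)=Q(K)-Q(K\setminus M_v)=0,$$

so $D_v(K)=0$. By (∗), $\sigma$ is a multiple of $f_v$. It vanishes on a full clique, so it is zero. Thus $M_v$ is spanned, which completes (a).

If $q$ vanishes on all cliques avoiding $v$, then $Q=f_vD_v$. For $i\in M_v$, the quadratic $x_iD_v$ then vanishes on all tight cliques. By (∗), $|M_v|=1$. This proves (b).

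If $v$ is not free, Proposition 1 gives $f_v(K)\in\{0,1\}$ for every tight $K$. So $f_v(1-f_v)$ is a multiple of $Q$. An edge $ij$ inside $M_v$ would have coefficient $-2\pi_i\pi_j\neq0$ in the former and 0 in $Q$. This proves (c).

*Step 4.* We adapt the usual zero-lifting argument, see Padberg (1989). We claim that $Q$ defines a facet of $P(H)$ if and only if it defines a facet of $P(H[M])$ and the following hold.

(d′) For each $w\in W$, the tight cliques in $N_w\cap M$ affinely span $\mathbb R^{N_w\cap M}$.

(e′) For each $ww'\in F(W)$, the set $N_w\cap N_{w'}\cap M$ contains a tight clique.

A clique $K$ is tight exactly when $K\cap M$ is tight. So a quadratic violating the facet test for $H[M]$ also violates it for $H$. If (d′) fails, let $\ell$ be a nonzero affine function on $\mathbb R^{N_w\cap M}$ vanishing on the tight cliques there. Then $x_w\ell$ violates the test. If (e′) fails, $y_{ww'}$ violates it.

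For the converse, let $Q'$ vanish on all tight cliques of $H$, and write

$$Q'=Q'_M+\sum_{w\in W}x_w\ell_w+\sum_{ww'\in F(W)}c_{ww'}y_{ww'},$$

where $Q'_M$ is a quadratic on $H[M]$ and $\ell_w$ is affine on $\mathbb R^{N_w\cap M}$. The tight cliques with no node in $W$ show that $Q'_M$ is a multiple of $Q$. Those with one node in $W$ then give $\ell_w=0$ by (d′). Those with two give $c_{ww'}=0$ by (e′).

*Step 5.* If $K\subseteq X$ is tight, then $J_1(K)\subseteq A(X)$ is tight. Conversely, a tight $J\subseteq A(X)$ gives a tight clique $B(J)\subseteq X\cap M$ for a suitable $B$. Thus (e) and (e′) are equivalent.

To compare (d) and (d′), fix $w\in W$. Put $A=A(N_w)$ and $X_v=N_w\cap M_v$, and let $\mathcal K$ be the family of tight cliques in $N_w\cap M$.

Assume (d). Let $\ell=\ell_0+\sum_v\ell_v$ vanish on $\mathcal K$, where $\ell_0$ is a constant and $\ell_v$ is linear on $\mathbb R^{X_v}$. Choose any full cliques $B_v\subseteq X_v$ for $v\in A$. The function $\ell_0+\sum_{v\in A}\ell_v(B_v)z_v$ vanishes on the tight cliques in $A$, so it is zero. Hence $\ell_0=0$, and each $\ell_v$ vanishes on all full cliques in $X_v$.

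If $X_v$ is spanned, this gives $\ell_v=0$. Otherwise $v$ is free over $A$, with a witness $J\subseteq A\setminus\{v\}$. By Proposition 1, $B(J)\cup\{i\}\in\mathcal K$ for every $i\in X_v$, and again $\ell_v=0$. So (d′) holds.

Now assume (d′). Let $v$ be a node that is not free over $A$. Every $K\in\mathcal K$ meets $M_v$ in the empty set or in a full clique, since otherwise $J_1(K)$ would witness that $v$ is free over $A$. Projecting $\mathcal K$ to $\mathbb R^{X_v}$ shows that $X_v$ is spanned.

Finally, let $a=a_0+\sum_{v\in A}a_vz_v$ vanish on the tight cliques in $A$. If $v\in A$ is free over $A$, then $a_v=0$. For the other $v\in A$, we have $f_v(K)\in\{0,1\}$ on $\mathcal K$. Therefore

$$a_0+\sum_{v\in A}a_vf_v(K)=a(J_1(K))=0\qquad\text{for all }K\in\mathcal K.$$

By (d′), the left side is the zero function on $\mathbb R^{N_w\cap M}$. Since $X_v\ne\emptyset$ for $v\in A$ and all $\pi_i$ are positive, $a=0$. So (d) holds. ∎

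**Proof of Proposition 3.** Since (c) fails, $M_v$ contains an edge and $v$ is not free. By Proposition 1, the tight cliques of $H$ are exactly the sets $B(J)$ with $J$ tight. By Step 1, the quadratics vanishing on them are exactly those of the form $cQ-h$, where $h$ is a quadratic on $H[M_v]$ vanishing on $\emptyset$ and on the full cliques.

On the cliques avoiding $M_v$, such a quadratic equals $cq$. By (b), $q$ is positive on one of these cliques. Hence the pair $(c,h)$ is unique, and the quadratic vanishes on all these cliques exactly when $c=0$. It is valid exactly when

$$c\ge0\quad\text{and}\quad h(C)\le c\,h^*(C)\ \text{ for all cliques }C\subseteq M_v. \tag{A.2}$$

The cone (A.2) is thus linearly isomorphic to a face of the cone of valid quadratics. Its extreme rays correspond to the facets containing the face $Q=0$. Those with $c>0$ correspond to the vertices of its section $c=1$, which is $L$. The polyhedron $L$ contains 0 and contains no line, so it has a vertex.

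Some tight clique of $T$ contains $v$. Otherwise $q$ would be a multiple of $z_v$ by the facet test, contrary to (b). Thus $\psi(1)=0$, and $h^*$ vanishes on the full cliques. If $h^*$ is a quadratic, $L$ is therefore a pointed cone translated by $h^*$, and $h^*$ is its only vertex. ∎
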